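\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[top=3cm,bottom=3.2cm,left=3.2cm,right=3.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,microtype}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bu}{{\bm{u}}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\oo}[1]{\mathopen{]}#1\mathclose{[}}
\newcommand{\oc}[1]{\mathopen{]}#1\mathclose{]}}
\DeclareMathOperator{\bP}{\mathbf{P}}
\DeclareMathOperator{\bE}{\mathbf{E}}
\DeclareMathOperator{\bA}{\mathbf{A}}
\DeclareMathOperator{\Var}{\mathbf{Var}}
\DeclareMathOperator{\Vol}{\mathbf{Vol}}

\theoremstyle{plain}
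\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\textbf{Sharp covariance bounds for the expectile star-shaped set\\ in dimension one and in high dimensions}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{description}
\item[Abstract.] We ask which distributions on $\R^d$ with a given nonsingular covariance matrix have the expectile star-shaped set of largest volume. For $d=1$ and for all sufficiently large $d$, we prove that the maximizers are exactly the affine images of the uniform distribution on a sphere. This cannot be obtained section by section: in every dimension $d\ge2$, that distribution fails to maximize the volume of a single expectile region for an open dense set of levels. We also locate the critical exponent for volumes integrated against a power $\alpha^q$ of the level. For $d=1$, the spherical law is extremal if and only if $q\ge1$. For $q=\theta d$ and all large $d$, it is extremal if $\theta>\theta_c$ and is not if $\theta<\theta_c$, where $\theta_c\approx0.770$. In the remaining dimensions we give an explicit bound, but do not identify the maximizers.

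\item[Key words.] Expectile regions, inequality indices, isotropic distributions, Blaschke--Santal\'o inequality, spherical harmonics.

\item[AMS subject classifications.] 60E15, 52A40, 52A23, 62H05.
\end{description}

\section*{Introduction}

A classical way of understanding a measure of inequality is to find the distributions that it ranks highest when the variance is fixed. For the Gini mean difference these are the uniform distributions; see~\cite{plackett}. In several dimensions, inequality is often measured by the volume of a set attached to the distribution (see~\cite{koshevoy-mosler}), and the question becomes an affine isoperimetric problem.

Expectiles, introduced in~\cite{newey-powell} and studied as risk measures in~\cite{bellini,delbaen}, generate a nested family of convex central regions; see~\cite{cascos-ochoa}. Cascos and Tarsia~\cite{cascos-tarsia} stack rescaled copies of these regions into one set $\cE_{\bX}\subset\R^{1+d}$, the expectile star-shaped set. They propose its volume, and more generally weighted integrals of the volumes of the regions, as measures of inequality. For $d=1$ they bound the area of $\cE_X$ by $\frac14\sqrt{\Var[X]}$ (Remark~2.2 there), using an estimate of inter-expectile ranges that also appears in~\cite{eberl-klar}. For unit covariance matrix, their Corollary~5.1 bounds the volume by $\kappa_d\,((2\pi)^{-1/2}+o(1))^d$, where $\kappa_d$ is the volume of the unit ball and $(2\pi)^{-1/2}\approx0.399$.

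Sharp bounds are known in two neighbouring problems. The largest stop-loss premium and the largest single expectile of a scalar variable under moment constraints are found in~\cite{scarf} and~\cite{hu-chen-mao}. There the extremal law changes with the level, so that integrating these bounds does not give a sharp result. In convex geometry, the uniform measure maximizes the volume of the $L_p$ zonoids, and of the bodies defined by the sine transform, among even isotropic measures on the sphere; see~\cite{lyz,maresch-schuster}. These results rest on the inequalities of Urysohn and H\"older. As we shall see, their analogue for a single expectile region is in general false.

The present paper determines the distributions that maximize the volume of $\cE_{\bX}$ for a given nonsingular covariance matrix, when $d=1$ and when $d$ is sufficiently large. They are the affine images of the uniform law on a sphere. The best constant is $1/12$ for $d=1$, and $\kappa_d\,(0.110\ldots+o(1))^d$ as $d\to\infty$. On the other hand, in every dimension $d\ge2$ and at an open dense set of levels, a small perturbation of the spherical law has a larger expectile region and the same covariance. These facts are compatible because, in high dimensions, the possible gain at one level is essentially a derivative with respect to the level. After integration it is outweighed by a loss of volume, which we quantify through the Blaschke--Santal\'o inequality. We do not compute the dimension from which this argument applies, and the extremal problem remains open in the intermediate dimensions.

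The paper is organized as follows. Section~\ref{sec:prelim} fixes the notation and recalls the classical tools. Section~\ref{sec:scalar} solves the scalar problem and derives a bound valid in every dimension. Section~\ref{sec:single} treats a single level, and Section~\ref{sec:high} contains the main theorem. Section~\ref{sec:conclusions} lists some open questions. Technical proofs are collected in Appendices~\ref{app:obs} and~\ref{app:sphere}.

\section{Expectile regions and stop-loss transforms}
\label{sec:prelim}

Expectiles depend nonlinearly on the distribution, but they are roots of an equation that is linear in it. This section sets up that description.

\subsection{Preliminaries and notation}

The expectile $e_Y(\alpha)$ of an integrable random variable $Y$ at level $\alpha\in\oo{0,1}$ is the unique solution $e$ of $\alpha\bE[(Y-e)_+]=(1-\alpha)\bE[(Y-e)_-]$. Let $\bX$ be a square-integrable random vector in $\R^d$ with covariance matrix $\Sigma$. For $\alpha\in\oc{0,1/2}$, its \emph{expectile region} $E_{\bX}(\alpha)$ is the compact convex set with support function $\bu\mapsto e_{\ip{\bX}{\bu}}(1-\alpha)$. Its \emph{expectile star-shaped set} $\cE_{\bX}$ is the closure of $\{(\alpha,\bm x):\alpha\in\oc{0,1/2},\ \bm x\in\alpha E_{\bX}(\alpha)\}$. For $q>0$ we put
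\[
J_q(\bX)=\int_0^{1/2}\alpha^q\Vol_d[E_{\bX}(\alpha)]\dd\alpha,
\qquad\text{so that}\qquad \Vol_{d+1}[\cE_{\bX}]=J_d(\bX).
\]
For nonnegative components with positive means, the power-weighted inequality indices of~\cite{cascos-tarsia} are constant multiples of $J_q(\bX)/\prod_i\bE[X_i]$.

Expectile regions are affinely equivariant. Hence $J_q(\bX)=0$ if $\Sigma$ is singular, and otherwise $J_q(\bX)/\sqrt{\det\Sigma}$ is an affine invariant. In all proofs we therefore take $\bX$ \emph{isotropic}, that is, centred and with $\Sigma$ equal to the identity. Our reference vector $\bZ$ is uniformly distributed on the centred sphere of radius $\sqrt d$, and is isotropic. We call its law \emph{the spherical law}.

Levels $\alpha<1/2$ are parametrized by $t\in\oo{0,\infty}$ through $\alpha=\alpha(t)=t/(1+2t)$. For a unit vector $\bu$ and $x\ge0$, let
\[
\Lambda_\bu(x)=\bE[(\ip{\bX}{\bu}-x)_+],\qquad
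S_\bu(x)=\bP[\ip{\bX}{\bu}>x],\qquad
h_\bu(t)=e_{\ip{\bX}{\bu}}(1-\alpha(t)).
\]
Then $h_\bu(t)>0$ is the unique root of $\Lambda_\bu(x)=tx$. Since $\Lambda_\bu'=-S_\bu$ almost everywhere,
\begin{equation}\label{eq:basic}
\Lambda_\bu(x)-tx=(h_\bu(t)-x)\,(t+\widehat S\,),\qquad x\ge0,
\end{equation}
where $\widehat S\in[0,1]$ is the mean value of $S_\bu$ between $x$ and $h_\bu(t)$. Taking $x=h_\bu(t')$ shows that $h_\bu$ is locally Lipschitz. The inequality $x(y-x)_+\le y_+^2/4$ gives
\begin{equation}\label{eq:apriori}
h_\bu(t)^2+h_{-\bu}(t)^2\le\frac1{4t}.
\end{equation}

For $\bX=\bZ$ these functions do not depend on $\bu$, and are denoted by $\Lambda,S,h$. If $d\ge2$, the marginal $\xi=\ip{\bZ}{\bu}$ has density $f(x)\propto(1-x^2/d)^{(d-3)/2}$ on $|x|<\sqrt d$. In this case $h$ is a diffeomorphism from $\oo{0,\infty}$ onto $\oo{0,\sqrt d}$, with
\begin{equation}\label{eq:hprime}
h'=-\frac{h}{t+S(h)}.
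\end{equation}

\subsection{Geometric and harmonic tools}

Let $d\ge2$. We write $\sigma$ for the uniform probability on the unit sphere, $\bA[g]=\int g\dd\sigma$, and $\|\cdot\|_p$ for the norm of $L^p(\sigma)$. The subscript $\bu$ is dropped when no confusion can arise. Poincar\'e's inequality states that $\|g-\bA[g]\|_2^2\le\bA[|\nabla g|^2]/(d-1)$ for Lipschitz $g$.

Define $r(t)$ by $\Vol_d[E_{\bX}(\alpha(t))]=\kappa_d\,r(t)^d$, and let $\bar h(t)=\bA[h_\bu(t)]$. Urysohn's inequality states that $r\le\bar h$. The Blaschke--Santal\'o inequality provides, for each $t$, an interior point $\bm z$ of the region such that
\begin{equation}\label{eq:santalo}
\bA\Big[\Big(\frac{r}{h_\bu-\ip{\bm z}{\bu}}\Big)^{d}\Big]\le1.
\end{equation}
Both can be found in~\cite{schneider}.

Let $\Pi_k$ be the orthogonal projection onto spherical harmonics of degree $k$. Let $P_k$ be the associated Legendre polynomial, with $P_k(1)=1$, and put $\lambda_k(x)=\bE[(\xi-x)_+P_k(\xi/\sqrt d)]$. By the Funk--Hecke theorem (see~\cite{groemer}), the kernel $(\sqrt d\,\ip{\bu}{\bm v}-x)_+$ acts on harmonics of degree $k$ as multiplication by $\lambda_k(x)$. For $k\ge2$, Rodrigues' formula and two integrations by parts show that, on $[0,\sqrt d]$, $\lambda_k$ is a nonzero multiple of
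\[
(1-x^2/d)^{(d+1)/2}\,C_{k-2}^{(d/2+1)}(x/\sqrt d),
\]
where $C_n^{(\gamma)}$ is the Gegenbauer polynomial. It vanishes for $x\ge\sqrt d$. Gegenbauer's equation (see~\cite[Section~4.7]{szego}) then takes the form
\begin{equation}\label{eq:ode}
\Big(1-\frac{x^2}d\Big)\lambda_k''+\frac{d-1}{d}\,x\lambda_k'+\mu_k\lambda_k=0,
\qquad \mu_k=\frac{(k-1)(k+d-1)}{d}\ge1.
\end{equation}

\section{The scalar case and a bound in every dimension}
\label{sec:scalar}

For $d=1$ the spherical law is the symmetric two-point law. The extremal problem is solved by expressing the variance through expectiles and using a convexity property of the inter-expectile range.

\begin{theorem}\label{thm:scalar}
Let $X$ be a non-degenerate square-integrable random variable and let $q\ge1$. Then
\begin{equation}\label{eq:scalar}
J_q(X)\le\frac{\sqrt{\Var[X]}}{2^q(q+1)(q+2)},
\end{equation}
with equality if and only if $X$ takes two values, each with probability $1/2$. In particular, the area of $\cE_X$ is at most $\frac1{12}\sqrt{\Var[X]}$. For each $q\in\oo{0,1}$, inequality~\eqref{eq:scalar} fails for some $X$.
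\end{theorem}

\begin{proof}
Write $h_\pm$ for the functions associated with $\bu=\pm1$. Since $h_+(t)>x$ if and only if $t<\Lambda_+(x)/x$, Tonelli's theorem gives $\int_0^\infty h_+^2\dd t=2\int_0^\infty\Lambda_+\dd x=\bE[X_+^2]$, and likewise for $h_-$. Put $s=1-2\alpha=1/(1+2t)$ and $y(s)=(h_++h_-)/(2s)$. Then
\begin{equation}\label{eq:variance}
1=\int_0^\infty(h_+^2+h_-^2)\dd t\ge\int_0^1y^2\dd s,
\qquad
2^q(q+1)(q+2)\,J_q(X)=\int_0^1 b\,y\dd s,
\end{equation}
where $b(s)=(q+1)(q+2)\,s(1-s)^q$ is a probability density with mean $2/(q+3)$.

For every event $A$ we have $th_+\ge\bE[X\one_A]-h_+\bP[A]$, with equality for $A=\{X>h_+\}$. This is the dual representation of~\cite{bellini,delbaen}. Applying it also to $-X$ and the complement of $A$, we obtain $h_\pm/s=Y(\pm s)$, where
\[
Y(s)=\sup_{A:\ \bE[X\one_A]\ge0}\ \frac{2\bE[X\one_A]}{1+s(2\bP[A]-1)},\qquad -1<s<1.
\]
The function $Y$ is convex, so its even part $y$ is convex and nondecreasing on $\oo{0,1}$.

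We conclude by the argument behind the Levin--Ste\v{c}kin inequality~\cite{levin-steckin}. The function $b-1$ is positive between its two zeros and negative outside them. If $L$ is the affine function that agrees with $y$ at these zeros, then $(y-L)(b-1)\le0$ and $L'\ge0$. Hence
\[
\int_0^1(b-1)\,y\dd s\le L'\,\Big(\frac2{q+3}-\frac12\Big)\le0 .
\]
Together with~\eqref{eq:variance} and the Cauchy--Schwarz inequality, this proves~\eqref{eq:scalar}. Equality holds exactly when $h_+=h_-$ and $y\equiv1$. This means that $\Lambda_\pm(x)=(1-x)_+/2$ for $x\ge0$, that is, $X=\pm1$ with equal probabilities.

Finally, let $X$ take the values $\pm p^{-1/2}$ with probability $p/2$ each, and the value $0$ otherwise. Then $y(s)=\sqrt p/(1-(1-p)s)$, and
\[
\int_0^1b\,y\dd s=1+(1-p)\Big(\frac2{q+3}-\frac12\Big)+O\big((1-p)^2\big).
\]
For $q<1$ this exceeds $1$ when $p<1$ is close to $1$.
\end{proof}

\begin{corollary}\label{cor:all}
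For every $d\ge1$ and every square-integrable $\bX$ in $\R^d$,
\[
\Vol_{d+1}[\cE_{\bX}]\le\frac{\kappa_d}{3\cdot8^d}\,\sqrt{\det\Sigma}.
\]
\end{corollary}

\begin{proof}
For $d=1$ this is Theorem~\ref{thm:scalar}. For $d\ge2$, averaging that theorem over directions gives $\int_0^{1/2}\alpha\bar h\dd\alpha\le1/24$, while~\eqref{eq:apriori} gives $\alpha\bar h\le\alpha/\sqrt{8t}\le1/8$. The claim follows from Urysohn's inequality.
\end{proof}

\section{Symmetry breaking at a single level}
\label{sec:single}

At extreme levels one expects heavy tails to beat the spherical law. The next result shows that it is also beaten at levels arbitrarily close to any given one, and by laws carried by the same sphere. The cause is the vanishing of Funk--Hecke multipliers, a phenomenon familiar from Ungar's theorem on spherical caps~\cite{ungar}.

\begin{theorem}\label{thm:single}
Let $d\ge2$. For every $\alpha$ in an open dense subset of $\oo{0,1/2}$, there is an isotropic $\bX$, with a smooth density on the sphere of radius $\sqrt d$, such that $\Vol_d[E_{\bX}(\alpha)]>\Vol_d[E_{\bZ}(\alpha)]$.
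\end{theorem}

\begin{proof}
Let $Y$ be a spherical harmonic of degree $k\ge3$ with $\|Y\|_2=1$. For small $\tau$, let $\bX/\sqrt d$ have density $1+\tau Y$ with respect to $\sigma$. Then $\bX$ is isotropic and $\Lambda_\bu=\Lambda+\tau\lambda_kY(\bu)$. Fix $t$, and put $x=h(t)$ and $w=t+S(x)$. The implicit function theorem gives, in $C^2$ on the sphere,
\[
h_\bu(t)=x+\tau\,\frac{\lambda_k}{w}\,Y(\bu)
+\tau^2\Big(\frac{\lambda_k\lambda_k'}{w^2}+\frac{f\lambda_k^2}{2w^3}\Big)Y(\bu)^2+O(\tau^3),
\]
where $f,\lambda_k,\lambda_k'$ are evaluated at $x$.

A convex body with smooth support function $g$ has volume $\kappa_d\bA[g\det(\nabla^2g+g\,\mathrm{Id})]$; see~\cite{schneider}. For $g=x+\psi$, this equals $\kappa_d$ times
\[
x^d+d\,x^{d-1}\bA[\psi]+\tfrac d2\,x^{d-2}\bA\big[(d-1)\psi^2-|\nabla\psi|^2\big]+O(\|\psi\|_{C^2}^3).
\]
Since $\bA[|\nabla Y|^2]=k(k+d-2)$, we obtain
\[
r(t)^d-x^d=\tau^2\,\frac{d\,x^{d-1}}{w^2}
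\Big\{\lambda_k\lambda_k'+\Big(\frac f{2w}-\frac{(k-1)(k+d-1)}{2x}\Big)\lambda_k^2\Big\}+O(\tau^3).
\]
By~\eqref{eq:ode}, the zeros of $\lambda_k$ in $\oo{0,\sqrt d}$ are simple. The expression in braces is therefore positive on an open interval immediately to the right of each of them. As $\mu_k\to\infty$, Sturm's comparison theorem shows that every subinterval of $\oo{0,\sqrt d}$ contains a zero of $\lambda_k$ for large $k$. The union of these open intervals over all $k\ge3$ is thus dense, and $x\mapsto\alpha(h^{-1}(x))$ is a homeomorphism onto $\oo{0,1/2}$.
\end{proof}

\section{The extremal distributions in high dimensions}
\label{sec:high}

We now show that, in high dimensions, integration over the levels restores the extremality of the spherical law. We treat all weights $\alpha^{\theta d}$ with fixed $\theta>0$, apart from one critical value. The volume of the star-shaped set corresponds to $\theta=1$.

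\subsection{The Gaussian profile and the critical exponent}

Let $\varphi$ be the standard normal density, and let $S_\infty$, $\Lambda_\infty=\varphi-xS_\infty$ and $h_\infty$ be the functions of Section~\ref{sec:prelim} for this law. Since $\Lambda_\infty$ is log-concave, $\beta(x)=xS_\infty(x)/\Lambda_\infty(x)$ has positive derivative and increases from $0$ to $\infty$. Define
\[
\beta(x_c)=1,\qquad t_c=\frac{\Lambda_\infty(x_c)}{x_c}=S_\infty(x_c),\qquad \theta_c=\frac12+t_c.
\]
Numerically, $x_c\approx0.612$, $t_c\approx0.270$ and $\theta_c\approx0.770$. The equation for $x_c$, namely $\varphi(x)=2xS_\infty(x)$, is the one behind Kelley's $27$ per cent rule~\cite{kelley}.

\begin{theorem}\label{thm:main}
Fix $\theta>0$.
\begin{enumerate}
\item[\textup{(i)}] If $\theta>\theta_c$, there is $d_0(\theta)$ such that, for $d\ge d_0(\theta)$, every square-integrable $\bX$ in $\R^d$ with nonsingular covariance matrix $\Sigma$ satisfies
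\begin{equation}\label{eq:main}
J_{\theta d}(\bX)\le J_{\theta d}(\bZ)\,\sqrt{\det\Sigma}.
\end{equation}
Equality holds if and only if the law of $\bX$ is an affine image of the spherical law.
\item[\textup{(ii)}] If $\theta<\theta_c$, then for every sufficiently large $d$ inequality~\eqref{eq:main} fails for some $\bX$.
\item[\textup{(iii)}] As $d\to\infty$, $\ (J_{\theta d}(\bZ)/\kappa_d)^{1/d}\to\max_{t>0}\alpha(t)^\theta h_\infty(t)$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $\theta=1$ and $d\ge d_0(1)$, inequality~\eqref{eq:main} reads $\Vol_{d+1}[\cE_{\bX}]\le\Vol_{d+1}[\cE_{\bZ}]\sqrt{\det\Sigma}$. The limit in~(iii) is then approximately $0.110$. It is half the value that the Hoover-type index of~\cite[Remark~4.4]{cascos-tarsia} assigns to the standard normal law.
\end{remark}

Put $a(t)=\alpha(t)^\theta$. By the Gaussian analogue of~\eqref{eq:hprime},
\begin{equation}\label{eq:logder}
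t\,\big(\ln(ah_\infty)\big)'=\frac{\theta}{1+2t}-\frac1{1+\beta(h_\infty(t))}.
\end{equation}
The right-hand side has negative derivative, decreases from $\theta$ to $-1$, and has the sign of $\theta-\theta_c$ at $t_c$. So $ah_\infty$ increases up to a nondegenerate maximum at a point $t_\infty$ and then decreases, and $t_\infty-t_c$ has the sign of $\theta-\theta_c$.

From now on, $c$ and $C$ are positive constants that may change from line to line, and $d$ is large. These constants, the lower bound on $d$, and all $o(1)$ bounds depend on $\theta$ but not on $\bX$.

We have $f\to\varphi$ locally uniformly and $f(x)\le Ce^{-x^2/4}$. Hence $\Lambda\to\Lambda_\infty$ and $S\to S_\infty$ uniformly on $x\ge0$, and $h\to h_\infty$ locally in $C^2$. Moreover $h(t)\le C\sqrt{\ln(2+1/t)}$, which together with~\eqref{eq:apriori} shows that $ah\to ah_\infty$ uniformly on $\oo{0,\infty}$.

\begin{proof}[Proof of Theorem~\ref{thm:main}, parts \textup{(ii)} and \textup{(iii)}]
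The quantity in~(iii) is the $L^d(\mathrm d\alpha)$ norm of $ah$, so~(iii) follows from uniform convergence.

For~(ii), let $\bX$ equal $p^{-1/2}\bZ$ with probability $p$, and $\bm0$ otherwise. Then $\bX$ is isotropic and $h_\bu(t)=p^{-1/2}h(t/p)$. As in~(iii), $(J_{\theta d}(\bX)/\kappa_d)^{1/d}$ converges, and its limit is at least $p^{-1/2}a(pt_\infty)h_\infty(t_\infty)$. By~\eqref{eq:logder}, the logarithmic derivative of this expression at $p=1$ is
\[
\frac\theta{1+2t_\infty}-\frac12=\frac1{1+\beta(h_\infty(t_\infty))}-\frac12,
\]
which is negative because $t_\infty<t_c$. A fixed $p$ slightly below $1$ therefore violates~\eqref{eq:main} for all large $d$.
\end{proof}

In the rest of the paper $\theta>\theta_c$. Fix a compact interval $N\subset\oo{t_c,\infty}$, with $t_\infty$ in its interior, on which $(\ln(ah_\infty))''<0$. For large $d$, the set $h(N)$ lies in a fixed compact subset of $\oo{0,x_c}$, the function $ah$ attains its maximum $\eta\in[c,C]$ at a point $t_d\to t_\infty$, and
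\begin{equation}\label{eq:concave}
-C\le\big(\ln(ah)\big)''\le-c\quad\text{on }N.
\end{equation}
With $W=(ah/\eta)^d\,\alpha'$, we have
\begin{equation}\label{eq:difference}
J_{\theta d}(\bX)-J_{\theta d}(\bZ)=\kappa_d\,\eta^d\int_0^\infty W\,\big\{(r/h)^d-1\big\}\dd t,
\end{equation}
and $W\ge c$ for $|t-t_d|\le d^{-1/2}$. Finally, we set $\eps=d^{-1/8}$.

\subsection{Deviation from the spherical law}

Let $R=|\bX|/\sqrt d$, so that $\bE[R^2]=1$, and define
\[
\delta_\bu=\Lambda_\bu-\Lambda,\qquad
\cR=\bE[(R-1)^2],\qquad
\cD=\cR+\sup_{x\ge0}\|\delta(x)\|_2^2.
\]
We have $|\delta_\bu|\le1/2$ and $\cD\le3$. By isotropy, $\delta_\bu(x)$ is $1$-Lipschitz in $\bu$, so that
\begin{equation}\label{eq:poincare}
\|\delta(x)-\bA[\delta(x)]\|_2\le(d-1)^{-1/2}.
\end{equation}
If $\cD=0$, all one-dimensional projections of $\bX$ have the law of $\xi$, and $\bX$ has the spherical law by the Cram\'er--Wold theorem.

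The symbol $\cN$ stands for any quantity $\nu_d\cD$, where $\nu_d\ge0$ depends only on $d$ and $\theta$ and decays faster than every power of $d$.

The components of $\delta$ of degrees $0$ and $1$ are controlled by the radial deviation $\cR$ alone.

\begin{proposition}\label{prop:radial}
For every $x\ge0$ we have $|\bA[\delta(x)]|\le C\cR$ and $\|\Pi_1\delta(x)\|_2^2\le4\cR/d$. For $x\in h(N)$ we have $\bA[\delta(x)]\le-c\cR$.
\end{proposition}

\begin{proof}
For $\rho\ge0$, let
\[
g(\rho)=\bE[(\rho\xi-x)_+],\qquad F(\rho)=g(1)+\tfrac12g'(1)(\rho^2-1)-g(\rho).
\]
Then $\bA[\delta(x)]=-\bE[F(R)]$ and $F(1)=F'(1)=0$. The function $g$ is $1$-Lipschitz and $g''(\rho)=x^2\rho^{-3}f(x/\rho)\le C/\rho$. Hence $|F(\rho)|\le C(\rho-1)^2$, which gives the first bound.

Let $F_\infty$ be the function obtained when $\xi$ is standard normal, and let $0<x\le x_c$. Then
\[
F_\infty'(\rho)=\rho\Big\{\varphi(x)-\frac{\varphi(x/\rho)}{\rho}\Big\},\quad
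F_\infty(0)=\tfrac12\Lambda_\infty(x)(1-\beta(x)),\quad
F_\infty''(1)=(1-x^2)\varphi(x).
\]
The function $\varphi(x/\rho)/\rho$ increases from $0$ until $\rho=x<1$, and then decreases. So $F_\infty'$ has signs $+,-,+$, with the last change at $\rho=1$. It follows that
\begin{equation}\label{eq:Finfty}
F_\infty\ge0\qquad\text{for }0<x\le x_c.
\end{equation}
For $x<x_c$ it follows also that $F_\infty(\rho)/(\rho-1)^2$ extends to a positive function of $\rho\in[0,\infty]$, jointly continuous in $(x,\rho)$. The ratio $F(\rho)/(\rho-1)^2$ converges to it uniformly in $\rho$ and locally uniformly in $x$. Indeed, $F''$ converges uniformly for $|\rho-1|\le1/2$, and $|F-F_\infty|\le o(1)(1+\rho^2)$ because $g(\rho)=\rho\Lambda(x/\rho)$. This proves the last bound.

For the second bound, the projection $\Pi_1$ of $\bu\mapsto(\ip{\bX}{\bu}-x)_+$ is $j(R)\ip{\bX}{\bu}$, where $j(\rho)=\bE[\xi(\xi-x/\rho)_+]$ and $j(0)=0$. As $0\le j\le1$ and $0\le j'(\rho)\le1/\rho$, we have $|j(\rho)-j(1)|\le2|\rho-1|$. Thus $\Pi_1\delta(x)=\ip{\bm b}{\bu}$ with $\bm b=\bE[(j(R)-j(1))\bX]$. Isotropy and the Cauchy--Schwarz inequality give $|\bm b|^2\le4\cR$, and $\|\Pi_1\delta(x)\|_2^2=|\bm b|^2/d$.
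\end{proof}

The weight $W$ concentrates on a short interval of levels. The next proposition, proved in Appendix~\ref{app:obs}, shows that such an interval, together with $\cR$, controls the whole deviation.

\begin{proposition}\label{prop:obs}
For every interval $I\subset[0,1]$ of length $|I|>0$,
\[
\cD\le C\,|I|^{-3}\int_I\big(\cR+\|\delta(x)\|_2^2\big)\dd x .
\]
\end{proposition}

We next linearize the expectiles. As functions of $t$, let
\[
\ell_\bu=h_\bu-h,\qquad
m_\bu=\frac{\delta_\bu(h)}{t+S(h)},\qquad
\Theta_\bu=\int_{h}^{h_\bu}\Big(\frac{\Lambda_\bu(y)}y-t\Big)\dd y .
\]
By~\eqref{eq:basic} with $x=h(t)$,
\begin{equation}\label{eq:elldelta}
\delta_\bu(h)=\ell_\bu\,(t+\widehat S_\bu),
\end{equation}
where $\widehat S_\bu$ is the mean value of $S_\bu$ between $h$ and $h_\bu$. The error made in replacing $\ell_\bu$ by $m_\bu$ turns out to be an exact derivative.

\begin{proposition}\label{prop:theta}
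The function $\Theta_\bu$ is continuously differentiable on $\oo{0,\infty}$, and
\[
\ell_\bu=m_\bu-\Theta_\bu',\qquad
\frac{t\,\ell_\bu^2}{2\max\{h,h_\bu\}}\le\Theta_\bu\le\frac{\delta_\bu(h)^2}{t\,h}.
\]
On $N$, the quantities $\Theta_\bu$, $\ell_\bu^2$ and $\delta_\bu(h)^2$ are bounded and comparable up to constants, and $|\Theta_\bu'|\le C$.
\end{proposition}

\begin{proof}
The integrand equals $\delta_\bu(h)/h$ at $y=h$ and vanishes at $y=h_\bu$. Hence the locally Lipschitz function $\Theta_\bu$ has derivative $-h'\delta_\bu(h)/h-\ell_\bu$ almost everywhere. By~\eqref{eq:hprime} this is the continuous function $m_\bu-\ell_\bu$. The integrand is monotone, so $\Theta_\bu\le\ell_\bu\delta_\bu(h)/h$, and~\eqref{eq:elldelta} gives the upper bound. The lower bound follows by inserting~\eqref{eq:basic}, with $x=y$, into the integral. The last assertion follows from these bounds, \eqref{eq:apriori} and~\eqref{eq:elldelta}.
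\end{proof}

\subsection{Localization}

Urysohn's inequality suffices to discard laws with a large radial deviation, and to show that levels away from $t_d$ carry little weight. Note first that, by~\eqref{eq:apriori},
\begin{equation}\label{eq:ends}
a\max\{h,\bar h\}\le\min\{t^{\theta-1/2},t^{-1/2}\}.
\end{equation}

\begin{proposition}\label{prop:local}
For $|t-t_d|\ge\eps$ we have $a\max\{h,\bar h\}\le\eta\,(1-c\eps^2)$. Moreover, if $\cR\ge d^{-2/5}$, then $J_{\theta d}(\bX)<J_{\theta d}(\bZ)$.
\end{proposition}

\begin{proof}
Let $H(t)=h_\infty(t)$ for $t\ge t_c$, and $H(t)=x_c\sqrt{t_c/t}$ for $t\le t_c$. Then $\bE[R\Lambda_\infty(H/R)]\le tH$. For $t\ge t_c$ this follows from~\eqref{eq:Finfty}. For $t\le t_c$ it holds because $x\Lambda_\infty(x)$ is maximal at $x_c$, so that $R\Lambda_\infty(H/R)\le R^2x_c^2t_c/H$.

Consequently $\bA[\Lambda_\bu(H)]=\bE[R\Lambda(H/R)]\le tH+o(1)$. By~\eqref{eq:basic} and~\eqref{eq:poincare},
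\[
\bar h\le H+t^{-1}\bA[(\Lambda_\bu(H)-tH)_+]\le H+o(1)/t.
\]
The function $aH$ increases on $\oc{0,t_c}$, because $\theta/(1+2t)>1/2$ there. Its only maximum point is therefore $t_\infty$. Using~\eqref{eq:ends} for small and large $t$, we obtain
\[
a\bar h\le(1-c)\,\eta\qquad\text{outside }N.
\]
On $N$, formulas~\eqref{eq:elldelta} and~\eqref{eq:poincare} and Proposition~\ref{prop:radial} give $\bar h\le h-c\cR+Cd^{-1/2}$. By~\eqref{eq:concave},
\[
a\bar h\le\eta\,\big(1-c(t-t_d)^2-c\cR+Cd^{-1/2}\big)\qquad\text{on }N.
\]
Both estimates apply to $\bZ$ as well, and the first claim follows because $d^{-1/2}=o(\eps^2)$. If $\cR\ge d^{-2/5}$, they give $J_{\theta d}(\bX)\le\kappa_d\eta^d\exp(-cd^{3/5})$, whereas $J_{\theta d}(\bZ)\ge c\,\kappa_d\eta^dd^{-1/2}$.
\end{proof}

\subsection{A volume estimate at a fixed level}

We may now assume that $\cR\le d^{-2/5}$. Deviations will be measured by the even convex function
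\[
\Psi(v)=\frac{v^2}{1+|v|},\qquad \tfrac12\min\{v^2,|v|\}\le\Psi(v)\le\min\{v^2,|v|\}.
\]
It satisfies $\Psi(v+w)\le2\Psi(v)+2\Psi(w)$, and $\Psi(\lambda v)\le\max\{\lambda,\lambda^2\}\Psi(v)$ for $\lambda\ge0$. Let $\Pi=\Pi_0+\Pi_1$ be the projection onto affine functions. The following two facts are proved in Appendix~\ref{app:sphere}.

\begin{proposition}\label{prop:sphere}
\textup{(a)} If $\cR\le d^{-2/5}$, there is a set $B$ of directions with $\sigma(B)\le\cN$ such that
\[
|\Theta_\bu'(t)|\le C\eps\,|\ell_\bu(t)|+C\,\one_B(\bu)\qquad\text{for all $\bu$ and all }t\in N.
\]
\textup{(b)} If $g$ is a function on the sphere with $\|g\|_\infty\le Cd$, then $\bA[\Psi(\Pi g)]\le C(\ln d)\bA[\Psi(g)]$.
\end{proposition}

By Theorem~\ref{thm:single}, the inequality $r\le h$ can fail. The next estimate is a substitute for it, in which the possible excess is, up to a negligible term, a multiple of the derivative of
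\[
G(t)=\bA\big[\min\{d^2\,\Theta_\bu(t),1\}\big].
\]

\begin{proposition}\label{prop:key}
Let $\cR\le d^{-2/5}$. Then $G$ is Lipschitz on $N$ and, almost everywhere on $N$,
\begin{equation}\label{eq:key}
\Big(\frac rh\Big)^{d}\le1-\frac{G'}{d\,h}-c\Big(\cR+\frac G{\ln d}\Big)+\cN.
\end{equation}
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:theta} and Fubini's theorem, $G$ is Lipschitz, with $G'=d^2\bA[\Theta'\one_{\{d^2\Theta<1\}}]$ almost everywhere. Fix such a point $t$ and put $Q=\bA[\Psi(d\,\ell)]$. Recall that $\Theta$ is comparable to $\ell^2$; in particular $d\,|\ell|\le C\Psi(d\,\ell)$ wherever $d^2\Theta\ge1$. With Proposition~\ref{prop:sphere}(a), this gives
\begin{equation}\label{eq:G}
G\le\min\{1,CQ\},\qquad
\Big|d\bA[\Theta']-\frac{G'}d\Big|\le C\eps Q+\cN,\qquad
\Big(\frac{G'}d\Big)^2\le C\eps^2G+\cN.
\end{equation}
The right-hand side of~\eqref{eq:key} is therefore $1+o(1)$, and we may suppose that $r\ge h/2$. Note also that $r\le\bar h\le C$.

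Take $\bm z$ as in~\eqref{eq:santalo}, and set
\[
v_\bu=d\,\Big(\frac{h_\bu-\ip{\bm z}{\bu}}r-1\Big),\qquad \widetilde Q=\bA[\Psi(v)].
\]
Since $0<h_\bu-\ip{\bm z}{\bu}\le h_\bu+h_{-\bu}$, we have $-d<v\le Cd$. The elementary inequalities
\[
(1+v/d)^{-d}\ge e^{-v}\ge1-v+\tfrac12\Psi(v)
\]
and~\eqref{eq:santalo} give $\widetilde Q\le2\bA[v]=2d\,(\bar h-r)/r$. Therefore
\[
d\ln\frac rh\le\frac dh\,(r-h)\le\frac dh\bA[\ell]-\frac{\widetilde Q}4 .
\]
Substituting $\ell=m-\Theta'$, and using Proposition~\ref{prop:radial} and~\eqref{eq:G}, we find
\begin{equation}\label{eq:log}
d\ln\frac rh\le-\frac{G'}{d\,h}-c\,(\widetilde Q+d\,\cR)+C\eps Q+\cN.
\end{equation}

It remains to bound $Q$ in terms of $\widetilde Q$. The function $d\,\ell-rv$ is affine in $\bu$, so
\[
d\,\ell=rv-\Pi(rv)+d\,\Pi_0m+d\,\Pi_1m-\Pi(d\,\Theta').
\]
Here $\bA[\Psi(rv)]\le C\widetilde Q$, and $\bA[\Psi(d\,\Theta')]\le C\eps Q+\cN$ by Proposition~\ref{prop:sphere}(a). Both $rv$ and $d\,\Theta'$ are bounded by $Cd$, so Proposition~\ref{prop:sphere}(b) applies to them. By Proposition~\ref{prop:radial},
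\[
\Psi(d\,\Pi_0m)\le d\,|\bA[m]|\le Cd\,\cR,\qquad
\bA[\Psi(d\,\Pi_1m)]\le d^2\|\Pi_1m\|_2^2\le Cd\,\cR.
\]
Altogether $Q\le C(\ln d)(\widetilde Q+d\,\cR+\eps Q)+\cN$. Since $\eps\ln d\to0$, this implies
\[
Q\le C(\ln d)(\widetilde Q+d\,\cR)+\cN.
\]
Inserting this in~\eqref{eq:log} and using $G\le CQ$, we obtain
\[
d\ln\frac rh\le w:=-\frac{G'}{d\,h}-c\Big(\cR+\frac G{\ln d}\Big)+\cN.
\]
By~\eqref{eq:G}, we have $w=o(1)$ and $w^2\le o(1)\,(\cR+G/\ln d)+\cN$. The inequality $e^w\le1+w+w^2$, valid for $|w|\le1$, now yields~\eqref{eq:key}.
\end{proof}

\subsection{Integration over the levels}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part \textup{(i)}]
By Proposition~\ref{prop:local}, we may assume that $\cR\le d^{-2/5}$. Let $\chi$ equal $1$ for $|t-t_d|\le\eps$, equal $0$ for $|t-t_d|\ge2\eps$, and be affine in between. We split the integral in~\eqref{eq:difference} as $K_1+K_2$, with weights $\chi W$ and $(1-\chi)W$ respectively.

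\emph{The central part.} On the support of $\chi$, \eqref{eq:concave} gives $|(W/h)'|\le Cd\eps W$. Where $\chi'\ne0$, we have $W\le e^{-cd\eps^2}$ and $G\le Cd^2\cD$. Integration by parts therefore yields
\[
-\int\chi W\,\frac{G'}{d\,h}\dd t=\frac1d\int\Big(\frac{\chi W}h\Big)'G\dd t\le C\eps\int\chi W G\dd t+\cN.
\]
As $\eps\ln d\to0$, Proposition~\ref{prop:key} gives
\[
K_1\le-\frac c{\ln d}\int\chi W\,(\cR+G)\dd t+\cN.
\]
We keep only the range $|t-t_d|\le d^{-1/2}$. There $\chi W\ge c$, and $G\ge c\,\|\delta(h)\|_2^2$ by Proposition~\ref{prop:theta}. The substitution $x=h(t)$, for which $c\le|h'|\le C$, maps this range onto an interval $I\subset[0,1]$ with $|I|\ge cd^{-1/2}$. By Proposition~\ref{prop:obs},
\begin{equation}\label{eq:K1}
K_1\le-c\,d^{-2}\,\cD+\cN.
\end{equation}

\emph{The remaining levels.} Put $M=a\max\{h,\bar h\}/\eta$, $V=d\,(1-\chi)W/h$ and $T=t+1/t$. Urysohn's inequality and Taylor's formula for the $d$-th power give
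\[
K_2\le\int_0^\infty V\bA[\ell]\dd t+d^2\int_{|t-t_d|\ge\eps}M^d\,h^{-2}\,(\bA[\ell])^2\dd t.
\]
Taking $x=0$ in~\eqref{eq:basic} for $\bZ$, we see that $1/h\le(t+1)/\Lambda(0)\le CT$. Hence~\eqref{eq:elldelta} and Propositions~\ref{prop:radial} and~\ref{prop:theta} give, for all $t>0$,
\[
(\bA[\ell])^2\le T^2\cD,\qquad|\bA[m]|\le CT\cD,\qquad0\le\bA[\Theta]\le CT^2\cD.
\]
The logarithmic derivatives of $a$, $h$ and $\alpha'$ are bounded in absolute value by $C/t$. Thus $V+|V'|\le Cd^2T^2M^d$, and $V=0$ for $|t-t_d|\le\eps$. We write $\ell=m-\Theta'$ and integrate by parts; the boundary terms vanish by~\eqref{eq:ends}. This gives
\[
K_2\le Cd^2\,\cD\int_{|t-t_d|\ge\eps}T^4M^d\dd t .
\]
By~\eqref{eq:ends}, there is $n$, depending only on $\theta$, such that $\int_0^\infty T^4M^n\dd t\le C$. By Proposition~\ref{prop:local}, $M^{d-n}\le\exp(-cd^{3/4})$ on the domain of integration. Hence $K_2\le\cN$.

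Combining this with~\eqref{eq:difference} and~\eqref{eq:K1}, we conclude that, for $d\ge d_0(\theta)$,
\[
J_{\theta d}(\bX)\le J_{\theta d}(\bZ)-c\,\kappa_d\,\eta^d\,d^{-2}\,\cD.
\]
This proves~\eqref{eq:main}. Equality forces $\cD=0$, so that $\bX$ has the spherical law, and the converse follows from affine invariance.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

For $d=1$ and for large $d$, the volume of the expectile star-shaped set singles out, among all populations with given mean and nonsingular covariance, the one spread evenly at a constant Mahalanobis distance from the mean. For $d\ge2$, the volume of a single expectile region fails to do so at an open dense set of levels.

We expect Theorem~\ref{thm:main}(i) with $\theta=1$ to hold in every dimension, but for $2\le d<d_0(1)$ we have proved only the bound of Corollary~\ref{cor:all}. The present argument would give a very large value of $d_0(1)$, so that the bivariate case calls for a different method. It also remains to settle the case $\theta=\theta_c$, to solve the extremal problem below the critical exponent, and to find the largest volume of a single region.

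\appendix

\section{Proof of Proposition~\ref{prop:obs}}
\label{app:obs}

We first show that, uniformly in $k\ge2$ and $d\ge2$,
\begin{equation}\label{eq:mode}
\sup_{x\ge0}\lambda_k(x)^2\le C\,|I|^{-3}\int_I\lambda_k^2\dd x.
\end{equation}
We use Sonine's energy method; see~\cite[Section~7.31]{szego}. Drop the index $k$, and put $p(x)=1-x^2/d$ and $\cH=\mu\lambda^2+p\lambda'^2$. By~\eqref{eq:ode}, $\cH'=-2x\lambda'^2$ for $0\le x<\sqrt d$. Hence $\mu\lambda(x)^2\le\cH(0)$ for all $x\ge0$. On $[0,1]$ we have $p\ge1/2$, so that $\cH'\ge-4\cH$ and $\cH\ge e^{-4}\cH(0)$.

Let $\zeta$ be the tent function of height $1$ supported on $I$. Equation~\eqref{eq:ode} can be written as $(p\lambda')'+\frac{d+1}dx\lambda'+\mu\lambda=0$. Multiplying by $\zeta^2\lambda$ and integrating, we get
\[
\int_I\zeta^2p\lambda'^2\dd x=\mu\int_I\zeta^2\lambda^2\dd x+\int_I\Big(\frac{d+1}d\,x\zeta-2p\zeta'\Big)\lambda\,\zeta\lambda'\dd x.
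\]
By Young's inequality, the left-hand side is at most $C(\mu+|I|^{-2})\int_I\lambda^2\dd x$. Since $\mu\ge1$ and $|I|\le1$,
\[
c\,|I|\,\cH(0)\le\int_I\zeta^2\cH\dd x\le C\mu\,|I|^{-2}\int_I\lambda^2\dd x,
\]
and~\eqref{eq:mode} follows.

Now write $\bX=R\widetilde{\bX}$ with $|\widetilde{\bX}|=\sqrt d$, taking a fixed value of $\widetilde{\bX}$ on $\{R=0\}$. Let $\widetilde\delta_\bu(x)=\bE[(\ip{\widetilde{\bX}}{\bu}-x)_+]-\Lambda(x)$. Then
\[
\|\delta(x)-\widetilde\delta(x)\|_2^2\le\bE\Big[(R-1)^2\bA\big[\ip{\widetilde{\bX}}{\bu}^2\big]\Big]=\cR.
\]
By the Funk--Hecke theorem, $\Pi_k\widetilde\delta(x)=\lambda_k(x)Y_k$ for $k\ge2$, with harmonics $Y_k$ that do not depend on $x$. Proposition~\ref{prop:radial} bounds the components of $\delta(x)$ of degrees $0$ and $1$. Hence, by~\eqref{eq:mode},
\[
\|\delta(x)\|_2^2\le C\cR+2\sum_{k\ge2}\lambda_k(x)^2\|Y_k\|_2^2
\le C\cR+C\,|I|^{-3}\int_I\|\widetilde\delta(y)\|_2^2\dd y
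\]
for every $x\ge0$. The bound $\|\widetilde\delta(y)\|_2^2\le2\|\delta(y)\|_2^2+2\cR$ completes the proof. \qed

\section{Proof of Proposition~\ref{prop:sphere}}
\label{app:sphere}

\emph{Part \textup{(a)}.} Let $\Gamma(\bu)=\max_{0\le x\le2}|\delta_\bu(x)|$, which is $1$-Lipschitz in $\bu$, and let $B=\{\Gamma>2\eps^2\}$. Since $\delta_\bu$ is $1$-Lipschitz in $x$ and $\Gamma\le1/2$, we have $\int_0^2\delta_\bu^2\dd x\ge\Gamma(\bu)^3/3$. Markov's inequality gives
\[
\sigma(\Gamma>\eps^2)\le6\,d^{3/4}\sup_{x\ge0}\|\delta(x)\|_2^2 .
\]
The right-hand side is at most $6d^{3/4}\cD$. It is also at most $1/2$, because $\|\delta(x)\|_2^2\le(d-1)^{-1}+C\cR^2\le Cd^{-4/5}$ by~\eqref{eq:poincare} and Proposition~\ref{prop:radial}.

We iterate Poincar\'e's inequality, as in~\cite{gromov-milman}. Let $s\ge\eps^2$ and $b=2/\sqrt{d-1}$. The function $g=\min\{(\Gamma-s)_+,b\}$ vanishes on at least half of the sphere, so
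\[
\frac{b^2}2\,\sigma(\Gamma>s+b)\le\frac12\bA[g^2]\le\|g-\bA[g]\|_2^2\le\frac{\sigma(\Gamma>s)}{d-1}.
\]
Thus $\sigma(\Gamma>s+b)\le\frac12\sigma(\Gamma>s)$. As $\eps^2/b\ge cd^{1/4}$, we obtain $\sigma(B)\le2^{-\lfloor\eps^2/b\rfloor}\,6d^{3/4}\cD\le\cN$.

Let $\bu\notin B$ and $\eps\le x\le2-\eps$. Since $S_\bu$ and $S$ are nonincreasing,
\[
\eps S_\bu(x)\le\Lambda_\bu(x-\eps)-\Lambda_\bu(x)\le\eps S(x-\eps)+4\eps^2,
\]
and similarly $\eps S_\bu(x)\ge\eps S(x+\eps)-4\eps^2$. As $f\le C$, it follows that $|S_\bu(x)-S(x)|\le C\eps$. For $t\in N$, \eqref{eq:elldelta} gives $|\ell_\bu|\le C\eps^2$, and therefore $|\widehat S_\bu-S(h)|\le C\eps$. Consequently
\[
|\Theta_\bu'|=|m_\bu-\ell_\bu|=|\ell_\bu|\,\frac{|\widehat S_\bu-S(h)|}{t+S(h)}\le C\eps\,|\ell_\bu|.
\]
For $\bu\in B$ we use the bound $|\Theta_\bu'|\le C$ of Proposition~\ref{prop:theta}.

\medskip
\emph{Part \textup{(b)}.} Let $\tau=\bA[\Psi(g)]$, $g_1=g\one_{\{|g|\le1\}}$ and $g_2=g-g_1$. Then $\|g_1\|_2^2\le2\tau$ and $\|g_2\|_1\le2\tau$. Choose an affine function $\psi$ with $\|\psi\|_2=1$ and $\|\Pi g\|_2=\bA[g\psi]$. The bound $f(x)\le Ce^{-x^2/4}$ implies $\|\psi\|_p\le C\sqrt p$ for $p\ge2$. H\"older's inequality with $p=\ln d$ gives
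\[
\|\Pi g\|_2\le\|g_1\|_2+C\sqrt p\,\|g_2\|_1^{1-1/p}\,\|g_2\|_\infty^{1/p}\le C\sqrt{\ln d}\,\max\{\sqrt\tau,\tau\}.
\]
Finally, $\bA[\Psi(\Pi g)]\le\min\{\|\Pi g\|_2^2,\|\Pi g\|_2\}$. We use the first bound if $\tau\le1$ and the second otherwise. \qed

\end{document}
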